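\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbf R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{Sharp distribution-free rates for axis-aligned and Mondrian Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mondrian Forests converge faster than single trees on regression functions of smoothness $s\in(1,2]$ when the features have a smooth positive density. We determine how much of this gain an axis-aligned forest can keep without that assumption. For averages over boxes chosen independently of the noise, the best exponent of the quadratic risk is $\min\{\frac{2s}{2s+d},\frac{2}{d+1}\}$ over all distributions of the features, and $\min\{\frac{2s}{2s+d},\frac{3}{d+2}\}$ over bounded densities. First, we show that a Mondrian Forest with a global lifetime gains nothing in the worst case. Second, we attain both exponents with ordinary Mondrian trees, by letting each tree choose its lifetime at the query point, without the labels, so as to cancel the bias of the previous trees. Third, we prove matching lower bounds. These also hold for honest forests with any axis-aligned splitting rule and any subsampling. Thus, with no assumption on the design, averaging over boxes is rate-optimal exactly up to smoothness $d/(d-1)$, and it saves at most one dimension over a single tree.
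\end{abstract}

\section{Introduction}

Random Forests~\cite{breiman} average the predictions of randomized decision trees, and a basic task for their theory is to quantify what this averaging gains over one tree. The question is particularly clean for \emph{Mondrian Forests}~\cite{lrt}, whose trees ignore the labels and can be grown online. Mourtada, Ga\"iffas and Scornet~\cite{mgs17} proved that a suitable lifetime gives the minimax rate $n^{-2/(d+2)}$ for Lipschitz functions. Their bound holds for \emph{every} distribution of the features, and it already holds for one tree. They conjectured that forests would improve on trees for smoother functions.

They later confirmed the conjecture for designs with a positive Lipschitz density, obtaining the minimax rate $n^{-2s/(2s+d)}$ for smoothness $s\le2$ away from the boundary~\cite{mgs20}. The assumption on the design has a clear role. To first order, a cell average estimates the regression function at the centroid of the cell instead of the query point. These offsets cancel across trees when the design is nearly symmetric around the query. They have no reason to cancel when the features are clustered, strongly dependent or subject to constraints.

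In this paper, we find the rate of axis-aligned forests without any smoothness of the design. We consider designs with $\mu(E)\le B\vol(E)^\kappa$ for all Borel sets $E$. The value $\kappa=0$ allows every distribution, and $\kappa=1$ means a bounded density. The rate is $n^{-\gamma+o(1)}$, where
\begin{equation}\label{eq:gamma}
  \gamma=\min\Big\{\frac{2s}{2s+d},\ \frac{2+\kappa}{d+1+\kappa}\Big\}.
\end{equation}
It is attained by an unweighted average of ordinary Mondrian trees with a new choice of lifetimes, which does not use $\kappa$ (Theorem~\ref{thm:upper}). No convex combination of box averages chosen independently of the noise does better (Theorem~\ref{thm:box}), and neither does any honest axis-aligned forest (Theorem~\ref{thm:honest}). The second term of~\eqref{eq:gamma} remains an obstacle even if the splits are chosen with full knowledge of the regression function. The usual Mondrian Forest, however it is tuned, stays at the rate of a single tree (Proposition~\ref{prop:global}). For $s=2$ and $d\ge4$, the worst-case exponents are as follows.
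\begin{center}
\begin{tabular}{lcc}
\toprule
 & all designs & bounded densities\\
\midrule
Mondrian tree or forest, best global lifetime & $2/(d+2)$ & $2/(d+2)$\\
Best average over boxes (Algorithm~\ref{alg}) & $2/(d+1)$ & $3/(d+2)$\\
Best estimator & $4/(d+4)$ & $4/(d+4)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Related work.}
The reduction of bias by averaging was analyzed in~\cite{arlot}. The closest earlier result is the one of~\cite{mgs20} quoted above, whose bound on the whole cube becomes $n^{-3/(d+3)}$ for $s>3/2$. It was extended to oblique tessellations in~\cite{ot}. In~\cite{cku}, debiased Mondrian Forests reach the pointwise minimax rate for any smoothness $s$, given a positive density of smoothness $s-1$. Recent work on pointwise bounds~\cite{bps} and on covariate shift~\cite{cso} concerns first-order rates. Piecewise polynomial least squares attains the minimax exponent for every design~\cite{gkkw}, so the second term of~\eqref{eq:gamma} is a limit of the method and not of the problem. It gives a theoretical reason to add a linear fit to a forest, as in~\cite{llf}.

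Known lower bounds concern single trees~\cite{tay}, particular splitting rules~\cite{klusowski}, or the variance of forests with small leaves~\cite{linjeon}. Our variance bounds follow~\cite{linjeon} in counting the observations that can share a small box with the query.

Removing design bias by making the weighted mean of the features equal to the query is an idea from kernel smoothing~\cite{mammen,hall}. We enforce it approximately by online gradient ascent~\cite{zinkevich}, in the spirit of herding~\cite{welling}. Our counting lemma is a finite-sample relative of the conical density theorems of geometric measure theory~\cite{ckrs,sss}.

\section{Setting and notation}\label{sec:setting}

\paragraph{Considered setting.}
We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with values in $[0,1]^d\times\R$. The law $\mu$ of $X$ is called the \emph{design}. We write $Y=f(X)+\xi$, and assume that $\E[\xi\mid X]=0$ and $\E[\xi^2\mid X]\le1$. The risk of an estimator is $R(\wh f)=\E(\wh f(X)-f(X))^2$. In all lower bounds, $\xi$ is standard Gaussian and independent of $X$.

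Let $\|\cdot\|$ be the Euclidean norm. For $s\in(1,2]$ and $L\ge1$, the class $\mathcal H^s(L)$ consists of the differentiable functions such that, for all $x,y\in[0,1]^d$,
\[
 |f(x)|\le L,\qquad \|\nabla f(x)\|\le L,\qquad |f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le L\|y-x\|^s .
\]
For $\kappa\in(0,1]$ and $B\ge1$, let $\mathcal P_\kappa(B)$ be the set of designs with $\mu(E)\le B\vol(E)^\kappa$ for all Borel sets $E$. Let $\mathcal P_0(B)$ be the set of all designs. By H\"older's inequality, a density in $L^p$ gives $\kappa=1-1/p$.

\paragraph{Trees and Forests.}
A \emph{box} is a product of $d$ subintervals of $[0,1]$. For a set $A$, let $N(A)$ be the number of indices $i$ with $X_i\in A$, and let $\bar Y(A)$ be the mean of their labels, with $\bar Y(A)=0$ if $N(A)=0$. Let $\Theta$ denote a random element independent of the sample and of $X$. We consider two classes of forests, with any number $K$ of trees.
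\begin{itemize}
\item A \emph{box rule} has the form $\wh f(x)=\sum_{k\le K}\pi_k(x)\bar Y(A_k(x))$. Each $A_k(x)$ is a box containing $x$, and the weights $\pi_k(x)\ge0$ sum to one. Boxes and weights are arbitrary measurable functions of $x,X_1,\dots,X_n,\Theta$. Examples are purely random forests, forests grown on a separate labelled sample, their kernel versions~\cite{scornet}, and their versions with hierarchical shrinkage~\cite{hs}.
\item An \emph{honest forest} has the form $\wh f(x)=\frac1K\sum_{k\le K}\sum_{i\in I_k}W_{k,i}(x)Y_i$. The set $I_k\subset\{1,\dots,n\}$ is a function of $X_1,\dots,X_n,\Theta$. Tree $k$ has a finite partition of the cube into boxes, called leaves. The weights $W_{k,i}(x)$ are nonnegative, sum to at most one, depend on $x$ only through its leaf, and vanish unless $X_i$ is in that leaf. The partition and the weights are functions of $X_1,\dots,X_n,\Theta$ and $(Y_i)_{i\notin I_k}$. This includes the subsampled double-sample forests of~\cite{wa}, in which a label averaged in one tree may guide the splits of another.
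\end{itemize}
In Theorems~\ref{thm:box} and~\ref{thm:honest}, all these choices may also depend on $\mu$ and $f$.

\section{A Mondrian Forest with balanced lifetimes}

\subsection{The Mondrian process}

The Mondrian process~\cite{royteh} starts from the single cell $[0,1]^d$. Each cell waits an exponential time whose rate is the sum of its side lengths. It is then cut at a uniform position along a side chosen with probability proportional to its length, and the two parts continue independently. We write $A_\lambda(x)$ for the cell containing $x$ at time $\lambda\ge0$. These boxes decrease with $\lambda$.

\subsection{A global lifetime: the usual scheme}

Given $K$ independent Mondrian processes and a lifetime $\lambda$, the estimator of~\cite{mgs17,mgs20} is
\[
  \wh f_{\lambda,K}(x)=\frac1K\sum_{k=1}^K\bar Y\big(A^{(k)}_\lambda(x)\big).
\]

\subsection{Local lifetimes: a balancing approach}

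We keep the same trees and the same average, and we change only the time at which each tree is read. Fix the query $x$. For a box $A\ni x$ with $N(A)\ge1$, set
\[
 \Delta(A)=\frac1{N(A)}\sum_{X_i\in A}(x-X_i),\qquad
 q(A)=\Big(\frac1{N(A)}\sum_{X_i\in A}\|x-X_i\|^2\Big)^{s/2},\qquad
 w(A)=\frac1{\sqrt{N(A)}} .
\]
If $N(A)=0$, set $\Delta(A)=0$, $q(A)=0$ and $w(A)=1$. These three quantities control the linear part of the bias, the Taylor remainder and the noise. The offset $\Delta(A)$ is a vector, so it can cancel across trees. Algorithm~\ref{alg} records the past offsets in a vector $v$, and favors cells whose offset points the other way, through the criterion
\[
  J_v(A)=\langle v,\Delta(A)\rangle+q(A)+w(A).
\]

\begin{algorithm}[htbp]
\caption{$\mathtt{BalancedMondrian}(x,K,s)$; predicts at the point $x$.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $K$ independent Mondrian processes and the smoothness $s$.
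\STATE \textbf{Initialization:} $v_1=0\in\R^d$.
\FOR{$k=1,\dots,K$}
\STATE \textbf{Choose} the largest cell $A_k\in\{A^{(k)}_\lambda(x):\lambda\ge0\}$ that minimizes $J_{v_k}$.
\STATE \textbf{Let} $v_{k+1}$ be the projection of $v_k+\Delta(A_k)/\sqrt{dK}$ on the Euclidean unit ball.
\ENDFOR
\STATE \textbf{Return} $\wh f^{\,\mathrm{bal}}(x)=\frac1K\sum_{k=1}^K\bar Y(A_k)$.
\end{algorithmic}
\end{algorithm}

The minimum exists, because $J_v(A)$ depends only on which observations lie in $A$. It can be computed from the count and from the sums of $X_i$ and $\|X_i\|^2$ at the nodes on the path of $x$. The trees can therefore be maintained by the online construction of~\cite{lrt}, run with infinite lifetime and without stopping at pure nodes. The labels enter only in the last line, so $\wh f^{\,\mathrm{bal}}$ is a box rule.

\section{Mondrian Forests with a global lifetime do not improve on trees}

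Proposition~\ref{prop:global} shows that some change to the usual scheme is needed. Without regularity of the design, the rate of~\cite{mgs17} cannot be improved, even for a linear function.

\begin{prop}\label{prop:global}
Let $f(x)=x_1$. There is $c>0$, depending only on $d$, such that for every $n$ some design with density at most $2$ satisfies
\[
  \inf_{\lambda>0,\,K\ge1}R(\wh f_{\lambda,K})\ge c\,n^{-2/(d+2)} .
\]
\end{prop}

The proof, in Appendix~\ref{ap:global}, uses a support with gaps at many scales. A small lifetime sees a few edges and has a large bias at each. A larger lifetime has a smaller bias at each edge, but sees more of them.

\section{Rates of the balanced forest for arbitrary designs}\label{sec:upper}

\begin{thm}\label{thm:upper}
Let $d\ge1$, $s\in(1,2]$ and $\kappa\in[0,1]$, and define $\gamma$ by~\eqref{eq:gamma}. For every $\eps>0$ there is $C=C(d,s,B,\eps)$ such that, for all $n$, $K$, $\mu\in\mathcal P_\kappa(B)$ and $f\in\mathcal H^s(L)$,
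\[
  R(\wh f^{\,\mathrm{bal}})\le L^2\Big(C\,n^{-\gamma+\eps}+\frac{8d}{K}\Big).
\]
\end{thm}

The choice $K\ge n^{2s/(2s+d)}$ works for all $\kappa$ at once. Since $\gamma>2/(d+2)$, the bound improves polynomially on the one of~\cite{mgs17} for \emph{every} design and every $s>1$. For binary labels, the plug-in classifier has excess error at most $2R(\wh f^{\,\mathrm{bal}})^{1/2}$, so it improves in the same way on the rate $n^{-1/(d+2)}$.

The proof (Appendix~\ref{ap:upper}) rests on three lemmas, which hold for arbitrary fixed features $X_1,\dots,X_n$. With the expectation taken over one Mondrian process, define
\[
  \Phi(x,v)=\E\min_{\lambda\ge0}J_v(A_\lambda(x)),\qquad V(x)=\sup_{\|v\|\le1}\Phi(x,v).
\]
The first lemma reduces the forest to one tree facing one direction.

\begin{lem}[Balancing]\label{lem:balance}
For every $x$ we have $0\le V(x)\le1$, and for $f\in\mathcal H^s(L)$,
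\[
 \E\big[(\wh f^{\,\mathrm{bal}}(x)-f(x))^2\mid X_1,\dots,X_n\big]\le L^2\big(2V(x)^2+8d/K\big).
\]
\end{lem}

To bound $V$, fix $\theta\in(0,1)$ and an integer $b$ with $b^\theta\ge3d+1$. Put $\beta=b^{-1/\theta}$ and $r_j=b^{-j}$. These parameters appear only in the analysis. The \emph{cubes of level $j$} form the regular partition of $[0,1]^d$ with side $r_j$, and $Q_j(x)$ is the one containing $x$. Each has $b^d$ children of level $j+1$. Let $Q^*$ be the closed cube with the same center as $Q$ and three times its side.

A child $Q'$ of $Q$ is \emph{heavy} if $N(Q'^*)>\beta N(Q^*)$. For $e\in\{-1,1\}^d$, we say that $x$ is \emph{$e$-shielded at level $l$} if $Q_l(x)$ has a heavy child located at least three steps $r_{l+1}e$ ahead of $Q_{l+1}(x)$, on the same diagonal. The second lemma says that one shield, at any level of a suitable range, removes the first-order bias.

\begin{lem}[Shielded points]\label{lem:shield}
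There are $c_0\in(0,1)$ and $M\ge1$, depending only on $d,\theta,b$, with the following property. Set $z_j(x)=\E\,w(A_{M/r_j}(x))$. For all $x$, $j\ge0$ and $\|v\|\le1$:
\begin{itemize}
\item[(a)] $\Phi(x,v)\le z_j(x)+r_j^s+\|v\|r_j$.
\item[(b)] Suppose that $e_mv_m\ge0$ for all coordinates $m$, and that $x$ is $e$-shielded at a level $l\le j$ with $r_l^{s-1}\le c_0\|v\|$. Then $\Phi(x,v)\le z_j(x)+r_j^s$.
\item[(c)] If $z_j(x)\le1/2$, then $N(Q_j(x)^*)\ge1$.
\end{itemize}
\end{lem}

The third lemma says that, near the sample, the points with no shield form a set of dimension essentially $d-1$.

\begin{lem}[Number of exposed cubes]\label{lem:count}
For $l\le j$, let $\mathcal E(l,j,e)$ be the set of cubes $Q$ of level $j$ with $N(Q^*)\ge1$ whose points are not $e$-shielded at any of the levels $l,\dots,j-1$. Then
\[
  \#\mathcal E(l,j,e)\le(n/r_j)^\theta\,r_l^{-d}\,(r_l/r_j)^{d-1}.
\]
\end{lem}

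The three lemmas are proved in Appendices~\ref{ap:balance} to~\ref{ap:count}.

\section{Optimal rates over axis-aligned forests}

The exceptional set of dimension $d-1$ is a real obstacle. A box that meets an oblique hyperplane along a large region must extend far from that hyperplane. A forest therefore has to resolve an oblique edge of the support with boxes that are small in every direction. For box rules, one fixed design and one linear function are enough to show this.

\begin{thm}\label{thm:box}
Let $d\ge2$, $\kappa\in(0,1]$ and $f(x)=x_1+\dots+x_d$. Let $\mu$ have density proportional to $(1-f)^{\kappa-1}$ on the simplex $\{x\in[0,1]^d:f(x)<1\}$. There are $B,c,n_0>0$, depending only on $d$ and $\kappa$, such that $\mu\in\mathcal P_\kappa(B)$ and, for $n\ge n_0$, every box rule satisfies
\[
  R(\wh f)\ge c\,n^{-(2+\kappa)/(d+1+\kappa)} .
\]
\end{thm}

For $\kappa=1$, the design is uniform on a simplex. Subsampling and greedy honest splits do not remove the obstacle.

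\begin{thm}\label{thm:honest}
Let $d\ge2$ and $\kappa\in[0,1]$. There are a function $f\in C^\infty$ and constants $B,c,n_0>0$, depending only on $d$ and $\kappa$, with the following property. For each $n\ge n_0$ there is $\mu\in\mathcal P_\kappa(B)$ under which every honest forest satisfies
\[
  R(\wh f)\ge c\,n^{-(2+\kappa)/(d+1+\kappa)} .
\]
When $\kappa=0$, the function $f$ can be taken affine.
\end{thm}

Both theorems are proved in Appendix~\ref{ap:lower}. We combine them with the classical bound: under the uniform design, every estimator has risk at least $c\,n^{-2s/(2s+d)}$ for some $f\in\mathcal H^s(L)$ \cite[Theorem~3.2]{gkkw}. For $\kappa=0$, we apply Theorem~\ref{thm:box} with arbitrarily small positive values of $\kappa$.

\begin{cor}\label{cor}
Let $d\ge1$, $s\in(1,2]$ and $\kappa\in[0,1]$, and let $B,L$ be large enough in terms of $d$ and $\kappa$. Then
\[
  \inf_{\text{box rules}}\ \sup_{\mu\in\mathcal P_\kappa(B),\ f\in\mathcal H^s(L)}R(\wh f)=n^{-\gamma+o(1)} .
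\]
The balanced Mondrian Forest with $K\ge n^\gamma$ attains this rate, and no honest forest has a better exponent.
\end{cor}

For $d\ge2$, the exponent $\gamma$ equals the unrestricted minimax exponent if and only if $s\le(1+\kappa/2)\,d/(d-1)$. For twice differentiable functions, box rules thus reach the minimax exponent over all designs exactly when $d\le2$, and over bounded densities exactly when $d\le4$.

\section{Conclusion and future work}

Axis-aligned forests can improve on the single-tree rate under every design. In the worst case, the improvement replaces $d$ by at best $d-1$ in the rate $n^{-2/(d+2)}$, whereas a smooth design allows $d/2$. The Mondrian process already supplies all the boxes that an optimal forest needs.

Three questions remain. First, our lifetimes depend on the query, so that a tree does not use a single fixed partition. For honest forests with fixed partitions we prove only the lower bound, and we do not know whether they attain~\eqref{eq:gamma}. Second, the lower bounds do not cover trees that split on the same labels that they average, as Breiman's do. Third, the factor $n^\eps$ in Theorem~\ref{thm:upper} comes from Lemma~\ref{lem:count}, and we do not know whether it can be removed.

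\appendix
\bigskip
\begin{center}\Large Supplementary material\end{center}

\section{Proof of Lemma~\ref{lem:balance}: balancing the trees}\label{ap:balance}

We first state the three known results used in the appendices. Throughout, $h(x)=1-x_1-\dots-x_d$.

\begin{fact}[Cell distribution; {\cite[Proposition~1]{mgs20}}]\label{fac:cell}
For $\lambda>0$, the closure of $A_\lambda(x)$ has the law of $[0,1]^d\cap\prod_m[x_m-E_m^-/\lambda,\,x_m+E_m^+/\lambda]$, where the $E_m^\pm$ are independent standard exponential variables.
\end{fact}

\begin{fact}[Number of cells; {\cite[Fact~2 and Proposition~2]{mgs20}}]\label{fac:number}
The expected number of cells at time $\lambda$ that meet a given cube of side $r$ in $[0,1]^d$ is $(1+\lambda r)^d$.
\end{fact}

\begin{fact}[Relative deviations; {\cite[Theorem~5.1]{bbl}}]\label{fac:vc}
There is $C_d\ge2$ such that, with $\Lambda=C_d\log(n)/n$, the following event $\Omega$ has probability at least $1-1/n$. For every set $E=A\cap\{h\le u\}$, where $A$ is a box and $u\in\R$,
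\[
  \mu(E)\le2N(E)/n+\Lambda\qquad\text{and}\qquad N(E)/n\le2\mu(E)+\Lambda .
\]
\end{fact}

Fact~\ref{fac:vc} holds because these sets form a class of finite VC dimension. Taking $u=1$ shows that it covers all boxes.

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Condition on the features. Almost surely, for large $\lambda$ the cell $A_\lambda(x)$ contains no $X_i$ different from $x$, and then $J_v(A_\lambda(x))\le1$. Since $\|\Delta(A)\|\le\sqrt d$, the minimum defining $\Phi$ lies in $[-\sqrt d,1]$. Also $\Phi(x,0)\ge0$, so $0\le V\le1$.

Write $\Delta_k=\Delta(A_k)$. If $N(A_k)\ge1$, the mean of $f(X_i)-f(x)$ over $A_k$ differs from $-\langle\nabla f(x),\Delta_k\rangle$ by at most $Lq(A_k)$, by Jensen's inequality. Given the trees, the mean of the noise over $A_k$ has $L^2$ norm at most $w(A_k)$. If $N(A_k)=0$, the error of tree $k$ is at most $L=Lw(A_k)$. By Minkowski's inequality, the $L^2$ norm of $\wh f^{\,\mathrm{bal}}(x)-f(x)$ given the trees is therefore at most $L\Gamma$, where
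\[
  \Gamma=\Big\|\frac1K\sum_k\Delta_k\Big\|+\frac1K\sum_k\big(q(A_k)+w(A_k)\big).
\]
Let $\eta=(dK)^{-1/2}$ and $\|u\|\le1$. Projection does not increase the distance to $u$, so
\[
 \|v_{k+1}-u\|^2\le\|v_k-u\|^2-2\eta\langle u-v_k,\Delta_k\rangle+\eta^2d .
\]
Summing gives $\sum_k\langle u-v_k,\Delta_k\rangle\le\sqrt{dK}$. Maximizing over $u$, we obtain
\[
  \Gamma\le\frac1K\sum_kJ_{v_k}(A_k)+\sqrt{d/K}.
\]
Tree $k$ is independent of the earlier trees, which determine $v_k$. Hence the variables $J_{v_k}(A_k)-\Phi(x,v_k)$ are martingale differences with variance at most $d$. As $\Phi(x,v_k)\le V(x)$, this gives $(\E\Gamma^2)^{1/2}\le V(x)+2\sqrt{d/K}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:shield}: shielded points}\label{ap:shield}

Set
\[
 c_0=\frac{\beta}{16db},\qquad p=\Big(\tfrac12\exp(-2)\big(1-\exp(-\tfrac\beta{2b})\big)\Big)^d,\qquad M=\max\Big\{\frac{8b\sqrt d}{p\beta},\ \log(8d)\Big\}.
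\]
Let $A=A_{M/r_j}(x)$ and $\rho=\sup_{y\in A}\|y-x\|$. By Fact~\ref{fac:cell}, $\E\rho^2\le4dr_j^2/M^2\le r_j^2$. Moreover,
\begin{equation}\label{eq:base}
  J_v(A)\le w(A)+\rho^s+\|v\|\rho .
\end{equation}
Taking expectations proves (a). If $N(Q_j(x)^*)=0$, then $w(A)=1$ whenever $A\subset Q_j(x)^*$. This event has probability at least $1-2d\exp(-M)\ge3/4$, which proves (c).

For (b), let $Q=Q_l(x)$, and let $Q''$ be a heavy child of $Q$ that shields $x$. Every $y\in Q''^*$ satisfies $e_m(y_m-x_m)\ge r_{l+1}$ for all $m$. Consider the cell $A'=A_{1/r_l}(x)$ of the same Mondrian process. It contains $A$, so $w(A')\le w(A)$. Let $G$ be the event that
\[
 Q''^*\cap[0,1]^d\subset A'\subset Q^*\qquad\text{and}\qquad e_m(y_m-x_m)\ge-\tfrac12\beta r_{l+1}\quad\text{for all }y\in A'\text{ and all }m .
\]
We claim that $\P(G)\ge p$. Let $D_m\in[0,r_l]$ be the distance from $x$ to the face of $Q$ in direction $e_m$ along coordinate $m$. In the representation of Fact~\ref{fac:cell}, the event $G$ holds if, for every $m$, the untruncated extent of the cell lies in $(D_m+r_{l+1},D_m+r_l)$ in that direction, and is at most $\beta r_{l+1}/2$ in the opposite direction. After division by $r_l$, the first interval is contained in $[0,2]$ and has length at least $1/2$. The claim follows by independence.

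On $G$, a fraction at least $\beta$ of the observations in $A'$ lie in $Q''^*$, because $N(Q''^*)>\beta N(Q^*)\ge\beta N(A')$. These observations satisfy $\langle v,X_i-x\rangle\ge\|v\|_1r_{l+1}$. All the others satisfy $\langle v,X_i-x\rangle\ge-\|v\|_1\beta r_{l+1}/2$. Hence
\[
 \langle v,\Delta(A')\rangle\le-\frac{\beta r_l\|v\|}{2b},\qquad\text{while}\qquad
 q(A')\le(2\sqrt d\,r_l)^s\le4d\,r_l^s\le\frac{\beta r_l\|v\|}{4b}.
\]
We use $A'$ on $G$, and~\eqref{eq:base} on its complement. This gives
\[
 \min_\lambda J_v(A_\lambda(x))\le w(A)+\rho^s+\|v\|\Big(\rho-\frac{\beta r_l}{4b}\one_G\Big).
\]
The last term has nonpositive expectation, since $\E\rho\le2\sqrt d\,r_j/M\le p\beta r_l/(4b)$. \qed

\section{Proof of Lemma~\ref{lem:count}: number of exposed cubes}\label{ap:count}

Let $Q$ be a cube of level $l'$. Call a child of $Q$ \emph{exposed} if its points are not $e$-shielded at level $l'$. The children of $Q$ lie on at most $db^{d-1}$ diagonals of direction $e$, since each diagonal starts on one of $d$ faces of $Q$. On a diagonal, a heavy exposed child is at most two steps behind the foremost heavy child. So $Q$ has at most $3db^{d-1}$ heavy exposed children. Every child satisfies $Q'^*\subset Q^*$, and those that are not heavy satisfy $N(Q'^*)\le\beta N(Q^*)$. Therefore
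\[
 \sum_{Q'\text{ exposed child of }Q}N(Q'^*)^\theta\le\big(3db^{d-1}+b^d\beta^\theta\big)N(Q^*)^\theta\le b^{d-1+\theta}N(Q^*)^\theta .
\]
We iterate this from the $r_l^{-d}$ cubes of level $l$, each of which has $N(Q^*)\le n$:
\[
 \#\mathcal E(l,j,e)\le\sum_{Q\in\mathcal E(l,j,e)}N(Q^*)^\theta\le(r_l/r_j)^{d-1+\theta}\,r_l^{-d}\,n^\theta .
\]
The lemma follows because $r_l\le1$. \qed

\section{Proof of Proposition~\ref{prop:global}: global lifetimes}\label{ap:global}

Let $H=\lceil n^{1/(d+2)}\rceil$ and $\ell_i=\frac16H^{-2/3}i^{-1/3}$ for $1\le i\le H$, so that $\sum_i\ell_i\le1/4$. Starting from $0$, lay down intervals of lengths $\ell_1,\dots,\ell_H$, each followed by a gap of the same length. Let $S$ be their union with $[1/2,1]$, and let $\mu$ be uniform on $S\times[0,1]^{d-1}$. On this set its density is between $1$ and $2$.

For a box $A$, let $m(A)$ be the mean of the first coordinate under $\mu(\cdot\mid A)$. It depends only on the first side of $A$, and is nondecreasing in both endpoints of that side. Since empty cells predict $0$, we have $\E\wh f_{\lambda,K}(x)\le\E\,m(A_\lambda(x))$ for $x$ in the support.

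\paragraph{Case $\lambda<8$.}
By Fact~\ref{fac:cell}, the first side of the cell is $[0,1]$ with probability at least $\exp(-8)$, and then $m\le3/4$. So $\E\wh f_{\lambda,K}(x)\le1-\exp(-8)/4$. The points with $x_1$ near $1$ give a risk bounded below by a constant.

\paragraph{Case $8\le\lambda\le24H$.}
Call $u$ an \emph{edge} if $[u-4/\lambda,u]\subset S$ and $(u,u+4/\lambda)\cap S=\varnothing$. Let $x_1\in[u-\frac1{8\lambda},u]$, and use the variables $E_1^\pm$ of Fact~\ref{fac:cell}. If $E_1^+<4$, monotonicity gives $m\le u-\min(E_1^-,4)/(2\lambda)$. Otherwise $m\le x_1+E_1^+/\lambda$. With $a=\exp(-4)$, we get
\[
 \lambda\,\E\big[m(A_\lambda(x))-x_1\big]\le(1-a)\Big(\frac18-\frac{1-a}2\Big)+5a<-\frac14 .
\]
Each edge thus contributes at least $\lambda^{-3}/128$ to the integrated squared bias. The point $1$ is an edge, and so is the right end of the $i$th interval for every $i\le\lambda^3/(24^3H^2)$. There are therefore at least $\lambda^3/(24^3H^2)$ edges, and the risk is at least $cH^{-2}$.

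\paragraph{Case $\lambda>24H$.}
Write $\wh f_{\lambda,K}(x)=\sum_iW_iY_i$, and let $x_1\ge1/2$. Let $U$ be the $\ell^\infty$ ball of radius $\log(16d)/H$ around $x$, and let $\omega=\sum_{X_i\in U}W_i$. A cell leaves $U$ with probability at most $1/8$, so $\E\wh f_{\lambda,K}(x)\le\E\omega+1/8$. If $\E\omega\le1/4$, the bias at $x$ is at least $1/8$ in absolute value. Otherwise, by the Cauchy--Schwarz inequality, the noise contributes
\[
 \E\sum_iW_i^2\ge\frac{(\E\omega)^2}{n\mu(U)}\ge\frac{cH^d}n .
\]
Since $\mu(x_1\ge1/2)\ge1/2$, the risk is at least $c\,n^{-2/(d+2)}$ in this case too. \qed

\section{Proof of Theorem~\ref{thm:upper}: rates of the balanced forest}\label{ap:upper}

We may assume $\eps<1$. Take $\theta=\eps/3$ and the smallest admissible $b$. Below, $C$ depends only on $d,s,B,\eps$. By Lemma~\ref{lem:balance} and Fact~\ref{fac:vc}, it is enough to show that on $\Omega$,
\begin{equation}\label{eq:goal}
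  \int V^2\,d\mu\le C\,n^{2\theta-\gamma}\log^4n .
\end{equation}
We fix features for which $\Omega$ holds.

\paragraph{Variance in one cube.}
Every box satisfies $\mu(A)\le3\Lambda\max(N(A),1)$, that is, $\mu(A)w(A)^2\le3\Lambda$. By Jensen's inequality and Fact~\ref{fac:number}, every cube $Q$ of level $j$ satisfies
\begin{equation}\label{eq:var}
  \int_Qz_j^2\,d\mu\le\E\sum_{A\cap Q\ne\varnothing}\mu(A)w(A)^2\le3\Lambda(1+M)^d ,
\end{equation}
where the sum is over the cells at time $M/r_j$.

\paragraph{Level sets.}
Since $V\le1$, we have $V^2\le36/n+36\sum_\delta\delta^2\one\{V>3\delta\}$, where $\delta$ runs over the powers of $2$ in $[n^{-1/2},1/2]$. There are $O(\log n)$ such values. Fix one, and let $j_0$ be the smallest level with $r_{j_0}^s\le\delta$. Summing~\eqref{eq:var} over all cubes of level $j_0$ gives
\begin{equation}\label{eq:case1}
  \delta^2\mu(z_{j_0}>\delta)\le\min\{\delta^2,\ C\Lambda\delta^{-d/s}\}\le C\,n^{-2s/(2s+d)}\log n\le C\,n^{-\gamma}\log n .
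\end{equation}

Now let $x$ satisfy $V(x)>3\delta$ and $z_{j_0}(x)\le\delta$. Choose $v$ in the unit ball with $\Phi(x,v)>3\delta$, and a sign vector $e$ with $e_mv_m\ge0$ for all $m$. By Lemma~\ref{lem:shield}(a), every $j\ge j_0$ with $z_j(x)\le\delta$ satisfies $\|v\|r_j>\delta$. Hence there is a largest such $j$. Using also Lemma~\ref{lem:shield}(c), this level satisfies
\begin{equation}\label{eq:j}
  z_{j+1}(x)>\delta,\qquad n^{-1/2}\le\delta<\|v\|r_j,\qquad N(Q_j(x)^*)\ge1 .
\end{equation}
Let $l_0\ge1$ be the smallest level with $r_{l_0}^{s-1}\le c_0\|v\|$, and set $l=\min(l_0,j)$. By minimality of $l_0$ we have $c_0\|v\|\le b\,r_l^{s-1}$, and therefore
\begin{equation}\label{eq:delta}
  \delta\le C\,r_j\,r_l^{s-1}.
\end{equation}
If $x$ were $e$-shielded at one of the levels $l,\dots,j-1$, Lemma~\ref{lem:shield}(b) would give $\Phi(x,v)\le2\delta$. So $Q_j(x)\in\mathcal E(l,j,e)$. We have shown that $x$ belongs to one of the sets
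\[
  T(l,j,e)=\{y:\ Q_j(y)\in\mathcal E(l,j,e),\ z_{j+1}(y)>\delta\},
\]
for a triple with $l\le j$, $r_j>n^{-1/2}$ and~\eqref{eq:delta}. There are at most $C\log^2n$ such triples.

\paragraph{Mass of the exposed points.}
Fix a triple, and write $T=T(l,j,e)$, $r=r_l\le1$ and $a=r_j/r_l\le1$. By Lemma~\ref{lem:count}, the set $T$ is covered by at most $n^{2\theta}r^{-d}a^{-(d-1)}$ cubes of level $j$. Applying~\eqref{eq:var} to their children gives
\[
  \delta^2\mu(T)\le C\,n^{2\theta}\log n\cdot n^{-1}r^{-d}a^{-(d-1)} .
\]
The same cubes have total volume at most $n^{2\theta}a$. Since $\mu\in\mathcal P_\kappa(B)$, the bound~\eqref{eq:delta} gives
\[
  \delta^2\mu(T)\le C\,n^{2\theta}\,r^{2s}a^{2+\kappa}.
\]
We take the geometric mean of these two bounds, with weights $\gamma$ and $1-\gamma$:
\[
  \delta^2\mu(T)\le C\,n^{2\theta-\gamma}\log n\cdot r^{2s(1-\gamma)-d\gamma}\,a^{(2+\kappa)(1-\gamma)-(d-1)\gamma}.
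\]
By~\eqref{eq:gamma}, the exponents of $r$ and $a$ are both nonnegative. Summing over the triples, adding~\eqref{eq:case1}, and summing over $\delta$ proves~\eqref{eq:goal}. \qed

\section{Proofs of Theorems~\ref{thm:box} and~\ref{thm:honest}: lower bounds}\label{ap:lower}

In this appendix, $n$ is large and all constants depend only on $d$ and $\kappa$.

\subsection{Oblique sections of a box}

For a box $A$, let $h_-$ and $h_+$ be the infimum and the supremum of $h$ on $A$. They are the values of $h$ at two opposite corners $y^-$ and $y^+$, and
\begin{equation}\label{eq:corner}
  \|y-y^\pm\|_1=|h(y)-h_\pm|\qquad\text{for all }y\in A .
\end{equation}
Let $g_A(u)$ be the $(d-1)$-dimensional volume of $A\cap\{h=u\}$. A contraction centered at $y^+$ maps each section of the closed box into another section. Hence, if $A$ has positive volume,
\begin{equation}\label{eq:section}
  g_A(u')\ge\Big(\frac{h_+-u'}{h_+-u}\Big)^{d-1}g_A(u)\qquad\text{for }u\le u'<h_+ .
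\end{equation}
The same inequality holds with $h_-$ in place of $h_+$ for $u\ge u'>h_-$.

\subsection{Box rules}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Here $f=1-h$, and $\mu$ has density proportional to $h^{\kappa-1}\one\{h>0\}$. Thus $\mu(h\le u)\asymp u^\kappa$ for $0<u\le1$. A set $E$ of volume $u>0$ satisfies $\mu(E)\le\mu(h\le u)+Cu^{\kappa-1}u\le Bu^\kappa$, so $\mu\in\mathcal P_\kappa(B)$.

Put $t=n^{-1/(d+1+\kappa)}$, and let $D>4$. Suppose that a box $A$ has $h_+>Dt$. By~\eqref{eq:section}, $g_A(u')\ge2^{1-d}g_A(u)$ whenever $0<u\le2t\le u'\le Dt/2$. Integrating against $u^{\kappa-1}$ gives
\begin{equation}\label{eq:deep}
 \mu(A\cap\{h\le2t\})\le\frac{2^{d-1}2^\kappa}{(D/2)^\kappa-2^\kappa}\,\mu(A)\le\frac{\mu(A)}{16},
\end{equation}
once the constant $D$ is large enough. This also holds trivially when $A$ has volume zero.

Fix $x$ with $0<h(x)\le t/4$. Let $[x,y]$ be the smallest box containing $x$ and $y$, and set
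\[
 U=\big\{y:\ 0<h(y)\le2t,\ \text{and either }\|y-x\|_1\le2Dt\text{ or }\mu([x,y])\le10\Lambda\big\}.
\]

\emph{The set $U$ is small.} On a line parallel to a coordinate axis, the integral of the density over $\{0<h\le2t\}$ is at most $Ct^\kappa$. So the points of $U$ with $\|y-x\|_1\le2Dt$ have mass at most $Ct^{d-1+\kappa}$.

Let $y$ be any other point of $U$, and put $\ell_m=|y_m-x_m|$. Under the uniform law on $[x,y]$, the variable $h$ is symmetric and unimodal. Its center $h_0$ lies in $(0,2t]$, and its range has length $\sum_m\ell_m>2t$. So it falls in $[h_0,h_0+t]$ with probability at least $t/\sum_m\ell_m$, and there the density of $\mu$ is at least $ct^{\kappa-1}$. If $\ell_{m^*}$ is the largest side, it follows that
\[
  10\Lambda\ge\mu([x,y])\ge c\,t^\kappa\prod_{m\ne m^*}\ell_m .
\]
For fixed $m^*$ and $0<\alpha\le1/2$, the set of $(y_m)_{m\ne m^*}$ with $\prod_{m\ne m^*}\ell_m\le\alpha$ has volume at most $C\alpha\log^{d-2}(1/\alpha)$. We take $\alpha=C\Lambda t^{-\kappa}$ and integrate along coordinate $m^*$. These points then have mass at most $C\Lambda\log^{d-2}n$. Altogether,
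\begin{equation}\label{eq:U}
  n\mu(U)\le C\big(nt^{d-1+\kappa}+\log^{d-1}n\big)\le Ct^{-2}.
\end{equation}

\emph{Accurate boxes put weight on $U$.} Let $\bar h(A)$ be the mean of $h(X_i)$ over $A$, with $\bar h(A)=1$ if $N(A)=0$. Then $\E[\bar Y(A)\mid X_1,\dots,X_n]=1-\bar h(A)$. Assume that $\Omega$ holds, and let $A\ni x$ be a box with $\bar h(A)\le t$. At least half of its observations lie in $A_0=A\cap\{h\le2t\}$. We claim that all of those lie in $U$. If $h_+\le Dt$, this follows from~\eqref{eq:corner}. Otherwise, Fact~\ref{fac:vc} and~\eqref{eq:deep} give
\[
 \mu(A)\le4N(A_0)/n+\Lambda\le8\mu(A_0)+5\Lambda\le\mu(A)/2+5\Lambda .
\]
So $\mu([x,y])\le\mu(A)\le10\Lambda$ for all $y\in A$, which proves the claim.

\emph{Conclusion.} Write the rule as $\wh f(x)=\sum_iW_iY_i$, and let $\omega=\sum_{X_i\in U}W_i$. On $\Omega$, the boxes with $\bar h(A_k)\le t$ have total weight at most $2\omega$. Condition on the features and on $\Theta$. If $\omega\le1/4$, the absolute bias is at least
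\[
 \sum_k\pi_k\bar h(A_k)-h(x)\ge t/2-t/4=t/4 .
\]
If $\omega>1/4$, the variance is $\sum_iW_i^2\ge1/(16N(U))$. By Markov's inequality, the event $\Omega\cap\{N(U)\le4n\mu(U)\}$ has probability at least $1/4$. With~\eqref{eq:U}, we obtain $\E(\wh f(x)-f(x))^2\ge ct^2$. Integrating over $\{0<h\le t/4\}$ gives $R(\wh f)\ge ct^{2+\kappa}$.
\end{proof}

\subsection{Honest forests}

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
Put $t=c_1n^{-1/(d+1+\kappa)}$, where $c_1\in(0,1/4)$ is chosen below. Let $\nu$ be uniform on the slab $\Sigma=\{x\in[0,1]^d:|h(x)|\le t\}$, whose volume is of order $t$. Let $\nu'$ be uniform on $[3/4,1]^d$, where $h\le-1/2$. Set $\mu=t^\kappa\nu+(1-t^\kappa)\nu'$. For $\kappa>0$,
\[
  \mu(E)\le t^\kappa\min\{1,C\vol(E)/t\}+4^d\vol(E)\le B\vol(E)^\kappa ,
\]
so $\mu\in\mathcal P_\kappa(B)$ for all $\kappa\in[0,1]$. Take $f=\varphi\circ h$, where $\varphi$ is smooth, $\varphi(u)=u$ for $|u|\le1/4$, and $\varphi(u)=0$ for $|u|\ge1/2$. Then $f=h$ on $\Sigma$, and $f=0$ on the rest of the support. If $\kappa=0$, then $\mu=\nu$ and we may take $f=h$.

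Call a box \emph{long} if $h_-<-Dt$ and $h_+>Dt$. By~\eqref{eq:section}, any two values of $g_A$ on $[-t,t]$ then differ by a factor at most $(\frac{D+1}{D-1})^{d-1}$. The whole cube is long for large $n$. We can therefore fix $D$ so large that
\begin{equation}\label{eq:long}
  \int h^2\,d\nu\ge\frac{t^2}4\qquad\text{and}\qquad\Big|\int_Ah\,d\nu\Big|\le\frac t{16}\,\nu(A)\quad\text{for every long box }A .
\end{equation}
If $A$ is not long and $x\in A\cap\Sigma$, then~\eqref{eq:corner} shows that $A\cap\Sigma$ is contained in
\[
 U(x)=\{y\in\Sigma:\|y-x\|_1\le2(D+1)t\}.
\]
This set satisfies $n\mu(U(x))\le Cnt^{d-1+\kappa}\le Cc_1t^{-2}$, with $C$ independent of $c_1$.

Set $W_{k,i}=0$ for $i\notin I_k$, and $W_i=\frac1K\sum_kW_{k,i}$. Write $\wh f=S+Z$, where $S=\sum_iW_if(X_i)$ and $Z=\sum_iW_i\xi_i$. Then $|S|\le t$. Let $\mathcal G$ be generated by the features and $\Theta$. Given $\mathcal G$, the noises $(\xi_i)_{i\in I_k}$ are independent of the other noises, and those determine the weights of tree $k$. Hence
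\[
  \E[Z(x)\mid\mathcal G]=0,\qquad \E[Z(x)\xi_i\mid\mathcal G]=\E[W_i(x)\mid\mathcal G]=:\bar W_i(x).
\]
By Bessel's inequality, $\E[Z(x)^2\mid\mathcal G]\ge\sum_i\bar W_i(x)^2$. Write $\|F\|_\nu^2=\E\int F^2d\nu$, and let
\[
  \bar\omega=\E\int\sum_{X_i\in U(x)}W_i(x)\,\nu(dx).
\]

Suppose first that $\bar\omega>1/16$. By the Cauchy--Schwarz inequality,
\[
 \bar\omega^2\le\Big(\E\int\sum_i\bar W_i^2\,d\nu\Big)\int n\mu(U(x))\,\nu(dx)\le Cc_1t^{-2}\|Z\|_\nu^2 .
\]
For $c_1$ small enough, this gives $\|Z\|_\nu\ge3t$. Then $\|\wh f-f\|_\nu\ge\|Z\|_\nu-2t\ge t$.

Suppose now that $\bar\omega\le1/16$. The function $S_k=\sum_iW_{k,i}f(X_i)$ is constant on the leaves of tree $k$ and bounded by $t$. By~\eqref{eq:long}, the long leaves contribute at most $t^2/16$ to $\int hS_k\,d\nu$. If $x\in\Sigma$ lies in any other leaf, then $|S_k(x)|\le t\sum_{X_i\in U(x)}W_{k,i}(x)$. Averaging over $k$ and using $\E Z=0$, we get
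\[
  \E\int h\,(f-\wh f)\,d\nu\ge\frac{t^2}4-\frac{t^2}{16}-t^2\bar\omega\ge\frac{t^2}8 .
\]
As $|h|\le t$ on $\Sigma$, this gives $\|\wh f-f\|_\nu\ge t/8$.

In both cases, $R(\wh f)\ge t^\kappa\|\wh f-f\|_\nu^2\ge t^{2+\kappa}/64$.
\end{proof}

\end{document}
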